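\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\ximax}[1]{\Xi^\delta_{\max}(P_{#1})}
\newcommand{\ximin}[1]{\Xi^\delta_{\min}(P_{#1})}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{One-shot Slepian-Wolf bounds for two sources\\ without random binning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-shot distributed source coding is usually analyzed by hashing the
sources independently and bounding three kinds of collision. We prove the
one-shot Slepian-Wolf theorem of Sharma and Warsi, for two arbitrary
sources on finite alphabets and with the same constants, without a random
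code. The achievability proof rests on one lemma about merging the rows of
a table, which needs only sorting and the pigeonhole principle. Applied to
the rows of the typical set, it gives the first encoder. Applied next to
the columns, it gives the second. The sum-rate condition needs no
collision estimate of its own.
\end{abstract}

\section{Introduction}

Classical coding theorems describe what can be done with many copies of a
source. One of the best known, due to Slepian and Wolf \cite{sw}, says that
two correlated sources can be compressed separately at the same total rate
as jointly. One-shot information theory asks what remains of such
statements when there is a single sample and a prescribed error.

For one encoder, Renner and Wolf answered this question in Ref.~\cite{rw}
using smooth R\'enyi entropies. In Ref.~\cite{shw}, Sharma and Warsi gave
lower bounds and an achievable region for two encoders. That result,
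their Theorem~1, is the subject of this paper.

The simplest earlier proof of achievability that we know is Cover's random
binning \cite{cover}. Both encoders are drawn at random, and a wrong pair is
treated in one of three ways, according to whether it differs from the true
pair in the first coordinate, the second, or both. This is the method of
Ref.~\cite{shw}, of Miyake and Kanaya \cite{mk}, and of Warsi \cite{warsi}.
Yassaee, Aref and Gohari replace the union bound by Jensen's inequality in
Ref.~\cite{yag}, and Chen, Effros and Kostina use maximum-likelihood
decoding in Ref.~\cite{cek}. Both keep the independent random encoders and
the three cases.

There are also combinatorial approaches. In Ref.~\cite{ahl}, Ahlswede views
the problem as one of coloring the rows and columns of an array, and studies
balanced colorings, by random selection. In Ref.~\cite{ck}, Csisz\'ar and
K\"orner use graph decomposition to find encoders for memoryless sources
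with side information. In Ref.~\cite{ru}, Rimoldi and Urbanke reduce the
asymptotic two-source problem to successive single-source problems by
splitting one source in two.

In this paper we use a single-source construction twice, with no splitting
or time sharing. The observation is that the first encoder can give all its
bins a nearly equal share of the typical pairs, at no cost in its error
bound. Its message is then ordinary side information for the second
encoder. The two devices involved are old. The bound on the bin sizes is the
sorting argument used in scheduling by Shmoys and Tardos \cite{st}, and
taking the best of $M$ placements is the greedy rule for graph cuts of Sahni
and Gonzalez \cite{sg}. We have not seen them combined to prove the
Slepian-Wolf theorem.

The new part is the proof of achievability. We include standard short
proofs of the lower bounds, and of the separate multiple-access theorem of
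Ref.~\cite{shw}, for completeness. No proof below relies on a cited result.

\section{Entropies and typical sets}

Alphabets are finite and logarithms are binary. The definitions are those
of Ref.~\cite{shw}. The smooth entropy of order zero is
\begin{equation}
\label{h0}
H_0^\eps(X|Y) := \inf_{\bar X\bar Y}\,\max_y\,
\log\left|\operatorname{supp} P_{\bar X|\bar Y=y}\right|,
\end{equation}
where the infimum is over pairs with
$\Pr\{(\bar X,\bar Y)\neq(X,Y)\}\leq\eps$. For a random variable $V$ on
$\cV$, with $\bar V$ ranging over the variables that satisfy
$\Pr\{\bar V\neq V\}\leq\eps$, put
\begin{align*}
H_0^\eps(V) &:= \inf_{\bar V}\log|\operatorname{supp}P_{\bar V}|,\\
H_\infty^\eps(V) &:= -\log\inf_{\bar V}\max_v P_{\bar V}(v),\\
H_{-\infty}^\eps(V) &:= -\log\sup_{\bar V}\min_{v:P_{\bar V}(v)>0}P_{\bar V}(v).
\end{align*}
With $H$ the Shannon entropy and $\delta\geq0$, define
\begin{align*}
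\ximin{V} &:= H(V)-|H(V)-H_\infty^\delta(V)|-\delta\log|\cV|,\\
\ximax{V} &:= H(V)+|H(V)-H_{-\infty}^\delta(V)|+\delta\log|\cV|.
\end{align*}

\begin{definition}
The typical set $\cA_\delta(P_{XY})$ consists of the outcomes $(x,y)$ for
which
\begin{equation}
\label{typ}
2^{-\ximax{V}}\leq P_V(v)\leq 2^{-\ximin{V}}
\end{equation}
holds for $V=X$, $V=Y$ and $V=(X,Y)$, where $v$ is the corresponding value.
Likewise, $\cA_\delta(P_{XYZ})$ is defined by \eqref{typ} for every nonempty
subtuple $V$ of $(X,Y,Z)$.
\end{definition}

The proofs use only \eqref{typ}, never the values of the thresholds.

\section{Distributed encoding of two sources}

Alice observes $X$ and Bob observes $Y$, where $(X,Y)\sim P_{XY}$ on
$\cX\times\cY$. Each sends one message to Charlie, who must recover both
observations.

\begin{definition}
For positive integers $M_1,M_2$, an $(M_1,M_2,\eps)$ protocol consists of a
shared random variable $U$ independent of $(X,Y)$, encoders $e_\cX$ and
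$e_\cY$ with values in sets of sizes $M_1$ and $M_2$, and a decoder $g$, such
that
\[
\Pr\{g[e_\cX(X,U),e_\cY(Y,U),U]\neq(X,Y)\}\leq\eps.
\]
Its encoding lengths are $\ell_i:=\log M_i$. It is deterministic if $U$ is
constant.
\end{definition}

\subsection{Results}

\begin{theorem}[Sharma and Warsi \cite{shw}]
\label{main}
Let $(X,Y)\sim P_{XY}$, and let $\eps_0,\dots,\eps_3>0$ have sum at most
$\eps$.

\noindent{\bf Lower bounds}: Every $(M_1,M_2,\eps)$ protocol satisfies
\begin{gather*}
\ell_1\geq H_0^\eps(X|Y),\qquad \ell_2\geq H_0^\eps(Y|X),\\
\ell_1+\ell_2\geq H_0^\eps(X,Y).
\end{gather*}
{\bf Achievability}: Let $\delta$ satisfy
$\Pr\{(X,Y)\notin\cA_\delta(P_{XY})\}\leq\eps_0$. A deterministic
$(M_1,M_2,\eps)$ protocol exists for all positive integers $M_1,M_2$ with
\begin{align}
\label{r1}
\ell_1 &\geq \ximax{XY}-\ximin{Y}-\log\eps_1,\\
\label{r2}
\ell_2 &\geq \ximax{XY}-\ximin{X}-\log\eps_2,\\
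\label{r3}
\ell_1+\ell_2 &\geq \ximax{XY}-\log\eps_3.
\end{align}
\end{theorem}

\subsection{A lemma for the proofs}

\begin{definition}
A \emph{table} is a finite array in which each cell is empty or holds one
token of nonnegative weight. To \emph{fold} it to $M$ rows is to choose a map
$e$ from its rows to $\bbZ_M$, move the token in each cell $(x,y)$ to the
cell $(e(x),y)$, and discard tokens so that no cell keeps more than one.
\end{definition}

\begin{lemma}
\label{fold}
Suppose a table of total weight at most $1$ has at most $a$ tokens in each
column, at most $b$ in each row, and at most $c$ in all. For any integer
$M\geq1$, it can be folded to $M$ rows of at most $b+c/M$ tokens each,
discarding weight at most $a/M$.
\end{lemma}

\begin{IEEEproof}
Sort the rows by their number of tokens, largest first. Cut the list into
batches of $M$ rows, padding the last batch with empty rows. Deal the
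batches in turn onto $M$ initially empty piles: row $j$ of a batch goes onto
pile $j+s \pmod M$, where the shift $s$ is chosen for that batch. A token
that lands on an occupied cell is discarded.

Each pile receives one row from each batch. The first has at most $b$
tokens. Each later one is no larger than any row of the preceding batch, so
it has at most $1/M$ times as many tokens as that batch. Hence, whatever the
shifts, a pile receives at most $b+c/M$ tokens.

Tokens of the same batch never meet. As $s$ runs through $\bbZ_M$, a token
lands once on each of the $M$ cells of its column, and earlier batches
occupy at most $a$ of these. For a batch of weight $w$, the losses under the
$M$ shifts therefore total at most $aw$. Choose a shift that loses at most
$aw/M$, and sum over the batches.
\end{IEEEproof}

\subsection{Proof of the lower bounds in Theorem \ref{main}}

This is the counting argument of Refs.~\cite{rw,shw}. Fix a value of $U$ for
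which the error is at most $\eps$, and let $(\hat X,\hat Y)$ be Charlie's
output. Each of $(\hat X,Y)$, $(X,\hat Y)$ and $(\hat X,\hat Y)$ differs from
$(X,Y)$ with probability at most $\eps$. Given $Y$, the variable $\hat X$
takes at most $M_1$ values. Given $X$, the variable $\hat Y$ takes at most
$M_2$. The pair $(\hat X,\hat Y)$ takes at most $M_1M_2$. The three bounds
now follow from the definition of $H_0^\eps$. \hfill$\blacksquare$

\subsection{Proof of achievability in Theorem \ref{main}}

Write $\cA=\cA_\delta(P_{XY})$. In an array with rows $\cX$ and columns
$\cY$, put on each $(x,y)\in\cA$ a token labeled $(x,y)$, of weight
$P_{XY}(x,y)$. By \eqref{typ}, a token weighs at least $2^{-\ximax{XY}}$, a
column at most $2^{-\ximin{Y}}$, and a row at most $2^{-\ximin{X}}$. So
Lemma~\ref{fold} applies with $c=2^{\ximax{XY}}$ and
\[
a=c\,2^{-\ximin{Y}},\qquad b=c\,2^{-\ximin{X}}.
\]
The protocol is built as follows.

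\begin{enumerate}
\item Fold the table to $M_1$ rows, and let Alice's encoder $e_\cX$ be the
folding map. This discards weight at most $a/M_1$ and leaves at most
$b+c/M_1$ tokens in each row.

\item Apply the lemma to the transpose of the resulting table, folding it to
$M_2$ columns, and let Bob's encoder $e_\cY$ be the folding map. This
discards weight at most $(b+c/M_1)/M_2$.

\item On receiving $(i,j)$, Charlie outputs the label of the token in cell
$(i,j)$, or any fixed pair if that cell is empty.
\end{enumerate}

A surviving token $(x,y)$ lies in cell $(e_\cX(x),e_\cY(y))$, so that pair is
decoded correctly. The probability of error thus satisfies
\begin{equation}
\label{pe}
P_e\leq\Pr\{(X,Y)\notin\cA\}+\frac{a}{M_1}+\frac{b+c/M_1}{M_2}.
\end{equation}
Conditions \eqref{r1}--\eqref{r3} say exactly that $a/M_1\leq\eps_1$,
$b/M_2\leq\eps_2$ and $c/(M_1M_2)\leq\eps_3$. Hence $P_e\leq\eps$.
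\hfill$\blacksquare$

\subsection{Comparison with random binning}

Random binning obtains the term $c/(M_1M_2)$ from the event that both hashes
collide at once. To bound it, one needs a joint property of the encoders,
such as independence. Two-universality of each is not enough: if $X=Y$ and
both parties use the same hash, the second message repeats the first. In the
proof above this event never arises. Only one coordinate changes at a time,
so there is one kind of collision, and the sum-rate term comes from the size
of a pile.

The ensemble of codes, its independence, the three cases and the union
bound over wrong pairs are thus replaced by a sort and a choice of the least
of $M$ numbers. This is the sense in which the proof is simpler. We do not
claim fewer lines than a terse account of Cover's argument, which is also
very short.

Nothing is lost in the bound. The proof of \eqref{pe} works for any set
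$\cA$ with at most $a$ points per column, $b$ per row and $c$ in all, and
\eqref{pe} is the usual random-binning bound for that set. Moreover, Alice's
encoder does not depend on $M_2$. For a fixed $\cA$ and $M_1$, one encoder
therefore achieves \eqref{pe} for every length of Bob's message.

\section{Multiple access channel}

The second coding theorem of Ref.~\cite{shw} is independent of
Theorem~\ref{main}. We prove it by the usual maximum-likelihood method
(see, e.g., Ref.~\cite{gal}), and claim no novelty here.

\begin{theorem}[Sharma and Warsi \cite{shw}]
Let $P_{XYZ}=P_XP_YP_{Z|XY}$, let $\eps_0,\dots,\eps_3>0$ have sum at most
$\eps$, and let $\Pr\{(X,Y,Z)\notin\cA_\delta(P_{XYZ})\}\leq\eps_0$. Put
$T=\ximax{XYZ}$. Suppose the positive integers $M_1,M_2$ satisfy
\begin{align*}
\log M_1 &\leq \ximin{X}+\ximin{YZ}-T+\log\eps_1,\\
\log M_2 &\leq \ximin{Y}+\ximin{XZ}-T+\log\eps_2,\\
\log M_1M_2 &\leq \ximin{X}+\ximin{Y}+\ximin{Z}\\
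&\qquad -T+\log\eps_3.
\end{align*}
Then independent uniform messages from sets of sizes $M_1$ and $M_2$ can be
sent in one use of $P_{Z|XY}$ with average error at most $\eps$.
\end{theorem}

\begin{IEEEproof}
Draw all codewords independently, from $P_X$ for the first sender and $P_Y$
for the second, and decode by maximum likelihood. Condition on the messages
and on a typical triple $(x,y,z)$ of inputs and output. The unsent codewords
keep their distribution. An error requires the likelihoods of the other
message pairs to total at least $P(z|x,y)$, and this total has mean at most
$M_1P(z|y)+M_2P(z|x)+M_1M_2P(z)$. By Markov's inequality, the conditional
error is at most
\begin{multline*}
\frac{M_1P(x)P(y,z)}{P(x,y,z)}+\frac{M_2P(y)P(x,z)}{P(x,y,z)}\\
+\frac{M_1M_2P(x)P(y)P(z)}{P(x,y,z)}\leq\eps_1+\eps_2+\eps_3,
\end{multline*}
where we used \eqref{typ} and the hypotheses. Atypical triples add at most
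$\eps_0$, and some pair of codebooks does at least as well as the average.
\end{IEEEproof}

\section{Conclusions}

The one-shot Slepian-Wolf region of Sharma and Warsi is achieved by folding
the typical set once in each direction. The folding maps are the encoders,
and the folded table is the decoder. The construction works on the whole
table, so it is not efficient for long blocks. It is also specific to two
encoders: with three, the first fold would have to balance many slices at
once, which a single sort does not guarantee.

\end{document}
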